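\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}

\begin{document}

\title{A Data-Rate Theorem for Scalar Plants\\ with Time Stamp Errors and Recovering Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The control of $K$ unstable, disturbance-free scalar plants over a shared channel is studied when their samples carry erroneous time stamps. Following Siddiky and Arafa, the error variance of server $k$ decays as $e^{-\alpha_k r}$ with its sleep time $r$. Delays and errors have log-concave densities, and a plant's input is held constant while its sample is acquired and sent. The goal is the best almost sure growth exponent over all causal scheduling, waiting and control policies. It is shown that sleep acts as a channel of rate $\alpha_k/2$: any number of identical plants can be stabilized if they grow more slowly than half the recovery rate, and only boundedly many if they grow faster. For uniform errors, with sampling and channel delays that are both uniform or both exponential with one rate, the optimal exponent and the stabilizability region are found in closed form. They are attained by serving the plants in long zero-wait bursts, and round-robin can be strictly worse. For all log-concave laws, the same formula is a converse and is achievable up to an explicit loss per sample. The exact exponent is then determined by a problem of horizon $T$ to within $O(\log T/T)$.
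\end{abstract}

\section{Introduction}

A controller that receives a sample over a network needs to know when the sample was taken. The age of information (AoI) literature \cite{kaul,yates} mostly takes this knowledge for granted, since it is written in the time stamp. Siddiky and Arafa \cite{SA} dropped that assumption. In their model a server stamps more accurately after a longer sleep, so that credibility is paid for with timeliness. They weigh AoI against the mean squared stamp error and solve the resulting problem for one process. For several processes they compare two policies: round-robin with threshold-waiting, and asymmetric scheduling with zero-waiting, which serves each process several times in a row.

Two questions are left. The first is {\it how much timeliness a credible stamp is worth.} Unbiased errors do not change the average AoI, so the exchange rate in \cite{SA} is a weight chosen by the designer. The second is {\it what the best of all policies can achieve} when several processes compete for the channel. This work addresses both for the stabilization of unstable plants, where no weight has to be chosen. Staleness and stamp errors both add to the uncertainty about the state, and the controller either keeps up or does not.

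With correct stamps, serving the oldest process first is age-optimal in symmetric systems \cite{bedewy}, although mean age alone does not determine control performance \cite{etcibasi}. Estimation over a channel that wears with use is studied in \cite{luo}. The classical data-rate theorems \cite{TM,NE} give the bit rate needed to stabilize a plant, and \cite{li} gives information-rate conditions for general sensors. Our samples are exact real numbers, and the only thing unknown about them is their time.

Two lines of work are closest to ours. Okano, Wakaiki, Yang and Hespanha \cite{okano} find the largest bounded clock offset that one scalar plant can tolerate in the worst case; see also \cite{wakaiki}. They also show that offsets can be canceled when a plant has two distinct poles, which makes scalar plants the case of interest. Ding, Peres, Ranade and Zhai \cite{DPRZ} study one plant under i.i.d.\ multiplicative observation noise, which is the effect of a random timing error. Using a genie, they prove that sufficiently fast growth cannot be stabilized, but they do not locate the threshold. Neither work has a shared channel, or errors that the policy can influence.

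Specifically, let plant $k$ grow at rate $a_k$, and let its server have recovery rate $\alpha_k$. We assume that there are no disturbances, that a plant's input is held during its transmissions, and that delays and errors have log-concave densities. We give an explicit {\it burst rate} $C_k$ and prove that no policy has a growth exponent below
\begin{align}\label{eq_F}
F(C)\triangleq\min_{\phi_k\geq0,\ \sum_k\phi_k\leq1}\ \max_k\left\{a_k-\phi_kC_k-(1-\phi_k)\frac{\alpha_k}{2}\right\}.
\end{align}
Here $\phi_k$ is the channel share of process $k$. In effect, the process supplies $C_k$ nats per unit time while it holds the channel, and $\alpha_k/2$ while it sleeps.

For a class of laws that we call {\it flat}, asymmetric scheduling attains \eqref{eq_F} exactly. For other laws it attains \eqref{eq_F} with a loss of at most $\log2+2a_k\sigma_k$ nats per sample, where $\sigma_k^2$ is the error variance without sleep. For symmetric errors, such as Gaussian ones, the loss vanishes as $\sigma_k\to0$ (Theorems~\ref{thm_sgl} and~\ref{thm_mlti}). Finally, for all log-concave laws, we characterize the exact exponent by a finite-horizon problem and prove a strong converse (Theorem~\ref{thm_gen}).

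The use of a genie comes from \cite{DPRZ}. Ours reveals a horizontal slice of the timing density, a device familiar from slice sampling \cite{neal}. It keeps the posterior of every state exactly uniform, and under flat timing it reveals nothing new.

\section{System Model and Problem Formulation}

There are $K$ plants, each with a sensor and a server. A transmission of process $k$ starts when the destination wakes its sensor, say at time $t_w$. The sample is taken at $S=t_w+X$ and delivered at $D=S+Y$. The transmission has duration $L=X+Y$, and no sensor can be woken before it ends. Its {\it rest} $R$ is the time from the previous delivery of the same process (from time $0$ if there is none) to $t_w$. The received stamp is
\begin{align}
S'=S+\varepsilon,\qquad \varepsilon=\sigma_k\kappa_k(R)\,\xi,\qquad \kappa_k(r)\triangleq e^{-\alpha_kr/2},
\end{align}
where $\sigma_k>0$, $\alpha_k\geq0$, $\E[\xi]=0$ and $\E[\xi^2]=1$. The error variance $\sigma_k^2e^{-\alpha_kR}$ follows the exponential recovery law of \cite{SA}. Unlike \cite{SA}, we count the rest from the delivery rather than from the sampling instant, and we place all decisions at the destination.

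The variables $X\geq0$, $Y\geq0$ and $\xi$ are independent and are drawn afresh for each transmission. They have log-concave densities $f_X,f_Y,f_\xi$, which may depend on $k$. Such densities are bounded and unimodal and have exponential tails. Poisson arrivals with exponential service are included. We write $\tau_k=\E[L]$.

The timing of a process is called {\it flat} if $\xi$ is uniform, and $X$ and $Y$ are either both uniform (on arbitrary intervals) or both exponential with the same rate.

Plant $k$ obeys $\dot x_k=a_kx_k+u_k$ with $a_k>0$. The initial states $\theta_k=x_k(0)$ are independent and uniform on $[0,1]$. During each transmission of process $k$, the input $u_k$ is held at a constant. At other times it is arbitrary, and may make the state jump. At time $D$ the destination receives $(x_k(S),S')$. A {\it policy} chooses the schedule, the waiting times and the inputs, causally and possibly at random.

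Let $\Lambda^*$ be the infimum of all $\Lambda$ for which some policy achieves
\begin{align}
\limsup_{t\to\infty}\frac1t\log\max_k|x_k(t)|\leq\Lambda\quad\text{almost surely (a.s.)}.
\end{align}
The system is {\it stabilizable} if $\Lambda^*<0$. We call $\Lambda$ a {\it strong lower bound} if, along the integers $n$, every policy has
\begin{align}
\liminf_{n\to\infty}\frac1n\log\max_k|x_k(n)|\geq\Lambda\quad\text{a.s.}
\end{align}

The problem can be viewed as a search. We have $x_k(t)=e^{a_kt}(\theta_k-v_k(t))$, where $v_k(t)$ is determined by the inputs. If the input is held at $u$ from $t_w$, then $x_k(t)+u/a_k=e^{a_kt}(\theta_k-q)$ with $q=v_k(t_w)-e^{-a_kt_w}u/a_k$. Hence a transmission reveals exactly
\begin{align}\label{eq_obs}
Z=e^{a_kX}(\theta_k-q)\qquad\text{and}\qquad\Gamma=(L,\,X+\varepsilon).
\end{align}
We call $q$ the {\it query}. Any query can be made by moving $v_k$ to $q$ and holding $u=0$.

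Throughout, logarithms are natural, and $c$ denotes constants that depend only on the system parameters. By the {\it strong law} we mean the law of large numbers for i.i.d.\ variables, or for martingale differences with bounded second moments. Let $N_k(t)$ count the wake-ups of process $k$ before $t$. The strong law gives, under every policy,
\begin{align}\label{eq_share}
\sum_k\tau_kN_k(t)\leq t+o(t)\quad\text{a.s.},
\end{align}
and shows that a transmission in progress at $t$ has duration $o(t)$.

\section{The Single Process Setting}

In this section we follow one process and drop its index. The bounds hold whether or not other processes use the channel.

\subsection{The Timing Ambiguity}

Fix the rest $r$. Given $\Gamma$, the delay $X$ has a log-concave density $g$. Draw $H$ uniformly from $(0,g(X))$, and call $B=\{x:g(x)>H\}$ the {\it layer} of the transmission. It is a bounded interval. Given $\Gamma$, the pair $(X,H)$ is uniform under the graph of $g$. Hence $H$ has conditional density $|B|$, and {\it $X$ is uniform on $B$ given $(\Gamma,B)$.} Under flat timing $g$ is constant on its support, so $B$ is a function of $\Gamma$.

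Define the {\it ambiguity} $\Delta_r=|B|U$, where $U$ is an independent uniform variable on $[0,1]$. Then
\[
\Prob(\Delta_r>\eta\mid\Gamma)=\int(|B|-\eta)^+dH=\int\min\{g(x),g(x+\eta)\}\,dx.
\]
Averaging over $\Gamma$, and writing $f(x,y,z)=f_X(x)f_Y(y)f_\xi(z)$, we get
\begin{align}\label{eq_overlap}
\Prob(\Delta_r>\eta)=\iiint\min\left\{f(x,y,z),\ f\Big(x+\eta,\,y-\eta,\,z-\frac{\eta}{\sigma\kappa(r)}\Big)\right\}dx\,dy\,dz.
\end{align}

We claim that $\Delta_r/\kappa(r)$ is stochastically nondecreasing in $r$. Let $p$ be a log-concave density with distribution function $P$, and let $\eta\geq0$. The ratio $p(x+\eta)/p(x)$ is nonincreasing in $x$. Therefore, for $A_1,A_2\geq0$,
\[
\int\min\{A_1p(x),A_2p(x+\eta)\}\,dx=\inf_t\big\{A_1P(t)+A_2(1-P(t+\eta))\big\},
\]
which is nonincreasing in $\eta$. By reflection, the same monotonicity holds for the shift $-\eta$. Now put $\eta=s\kappa(r)$ in \eqref{eq_overlap}. As $r$ grows, the third shift stays fixed and the first two shrink. Applying the monotonicity first in $x$ and then in $y$ proves the claim.

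We also have, uniformly in $r$,
\begin{align}\label{eq_tails}
\Prob\big(\Delta_r\leq s\kappa(r)\big)\leq cs,\qquad \E[\Delta_r]\leq2\sigma\kappa(r).
\end{align}
By the claim, it suffices to prove the first bound for $r=0$. By \eqref{eq_overlap}, $\Prob(\Delta_0\leq s)$ is the total variation distance between two product densities. It is at most the sum of the three marginal distances, and shifting a unimodal density $p$ by $\eta$ moves it by at most $|\eta|\sup p$. For the second bound, $\Gamma$ contains $X+\varepsilon$ and $X$ is uniform on $B$, so $\E[\,|\varepsilon|\mid\Gamma,B]\geq|B|/4$. Thus $\E[\Delta_r]=\E|B|/2\leq2\E|\varepsilon|$.

We can now define the main quantities of the paper:
\begin{align}\label{eq_C}
I(r)\triangleq\E\left[\log\frac{2}{1-e^{-a\Delta_r}}\right],\qquad C\triangleq\frac{I(0)}{\tau},\qquad b(r)\triangleq I(r)-\frac\alpha2(r+\tau).
\end{align}
With $\kappa=\kappa(r)$ and $d=\Delta_r/\kappa$,
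\begin{align}\label{eq_norm}
\log\frac{2}{1-e^{-a\Delta_r}}-\frac{\alpha r}{2}=\log2-\log\frac{1-e^{-a\kappa d}}{\kappa}.
\end{align}
The ratio $(1-e^{-a\kappa d})/\kappa$ lies between $1-e^{-ad}$ and $ad$. So, by \eqref{eq_tails}, the variable in \eqref{eq_norm} has second moment at most $c$. The ratio is also increasing in $d$ and strictly decreasing in $\kappa$. Hence {\it $b$ is bounded and nonincreasing, and is strictly decreasing if $\alpha>0$.} Its largest value is $b(0)=\tau(C-\alpha/2)$.

\subsection{What One Sample Can Reveal}

Let a genie record the policy's randomness, all observations and all layers. We show by induction that, given this record, the initial states are independent and uniform on intervals determined by the record.

Suppose $\theta$ is uniform on $J$ before a transmission. The triple $(X,\Gamma,B)$ is conditionally independent of the initial states. Given $(\Gamma,B)$, the variable $\log|Z|$ is uniform on $\log|\theta-q|+aB$, and $Z$ has the sign of $\theta-q$. The likelihood of $\theta$ is therefore constant where it is positive. So the other states are unaffected, and the new posterior of $\theta$ is uniform on the interval
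\begin{align}\label{eq_J}
J'=J\cap\{q+Ze^{-ax}:x\in B\}=J\cap\big\{\theta+(\theta-q)\big(e^{a(X-x)}-1\big):x\in B\big\}.
\end{align}

We next find the law of $|J'|/|J|$ given $(\Gamma,B)$. First let $J=[0,1]$ and $q=0$. Put $w=a|B|$ and $V=-\log\theta+a(\sup B-X)$. This is the sum of a unit exponential variable and an independent uniform variable on $[0,w]$. We have $J'=[0,1]\cap[e^{-V},e^{w-V}]$, whose length is
\[
\ell=\begin{cases}1-e^{-V},&V\leq w,\\ (1-e^{-w})e^{-(V-w)},&V>w.\end{cases}
\]
On both branches the density of $V$ equals $\ell/w$. The derivative $|d\ell/dV|$ equals $1-\ell$ on the first and $\ell$ on the second. Thus $\ell$ has density
\[
\frac{\ell}{w(1-\ell)}+\frac1w=\frac{1}{w(1-\ell)},\qquad0<\ell<1-e^{-w},
\]
which is the density of $1-e^{-wU}$.

If $q$ divides $J$ into fractions $p$ and $1-p$, the sign of $Z$ selects one part, and the above applies to that part. Therefore, for rest $R$,
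\begin{align}\label{eq_law}
\frac{|J'|}{|J|}\ \text{ has the law of }\ \Pi\cdot\big(1-e^{-a\Delta_R}\big),
\end{align}
where $\Pi$ is independent of $\Delta_R$, and equals $p$ with probability $p$ and $1-p$ otherwise. Note that $\E[-\log\Pi]\leq\log2$ and $\E[\log^2\Pi]\leq c$. If $q$ is outside $J$, the second form in \eqref{eq_J} shows that moving $q$ to the nearest endpoint can only shrink $J'$.

Define the {\it surplus} of the transmission as
\begin{align}
\gamma\triangleq\log\frac{|J|}{|J'|}-\frac\alpha2(R+L).
\end{align}
By \eqref{eq_norm} and \eqref{eq_law}, there is a variable $\bar\gamma$ such that, given the preceding record,
\begin{align}\label{eq_surplus}
\gamma\leq\bar\gamma,\qquad\E[\bar\gamma]\leq b(R),\qquad\E[\bar\gamma^2]\leq c.
\end{align}
If $q$ is the midpoint of $J$, then $\gamma=\bar\gamma$ and the mean is exactly $b(R)$. Replacing $\bar\gamma$ by its conditional mean given the updated record preserves all of this, so we take $\bar\gamma$ to be a function of the record.

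\subsection{A Bound for All Policies}

Let $J(t)$ be the interval after all transmissions woken before $t$. The sum of $R_i+L_i$ over these transmissions is their last delivery time, which is at most $t+o(t)$. By \eqref{eq_surplus} and the strong law, a.s.,
\begin{align}\label{eq_Jt}
\log|J(t)|\geq-\frac{\alpha t}{2}-\sum_{i\leq N(t)}\gamma_i-o(t)\geq-\frac{\alpha t}{2}-\sum_{i\leq N(t)}b(R_i)-o(t).
\end{align}
The total number of wake-ups before time $n$ is a stopping time for the record, and the stopped record determines $v(n)$. Since $\theta$ is conditionally uniform on $J(n)$, we have $\Prob(|\theta-v(n)|\leq|J(n)|/n^2)\leq2/n^2$. By the Borel--Cantelli lemma,
\begin{align}\label{eq_BC}
\log|x(n)|\geq an+\log|J(n)|-o(n)\quad\text{a.s.}
\end{align}

\subsection{Two Control Rules}

Call a schedule {\it bursty} if, a.s., only $o(t)$ of the transmissions before $t$ have positive rest, and the time since the last delivery is $o(t)$.

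Under flat timing the destination knows the layers, and hence knows $J$. The {\it midpoint rule} keeps $v$, and thus the query, at the midpoint of $J$, so that $|\theta-v|\leq|J|$. Since $b$ is bounded, the surpluses under a bursty schedule add up to $b(0)N(t)+o(t)$. This gives
\begin{align}\label{eq_ach}
\log|x(t)|\leq\Big(a-\frac\alpha2\Big)t-\Big(C^--\frac\alpha2\Big)\tau N(t)+o(t)\quad\text{a.s.},
\end{align}
with $C^-\triangleq C$.

For other laws we use a {\it linear rule}, as in \cite{DPRZ,RS}. It queries $q=v$, and at delivery adds $Ze^{-a\hat X}$ to $v$, where $\hat X$ is an estimate of $X$ from $\Gamma$. This multiplies $\theta-v$ by $1-e^{a(X-\hat X)}$. After a positive rest we trust the stamp, taking $\hat X=X+\varepsilon$. By convexity,
\begin{align}\label{eq_stamp}
|e^{\pm a\varepsilon}-1|\leq\kappa(R)\big(e^{a\sigma|\xi|}-1\big),
\end{align}
so $\log|\theta-v|$ changes by at most $-\alpha R/2+a\sigma|\xi|$. After zero rest we take $\hat X$ to be either $X+\varepsilon$ or a mode of $g$, whichever gives the larger value of
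\begin{align}
C^-\triangleq-\frac1\tau\E\left[\log\big|1-e^{a(X-\hat X)}\big|\right].
\end{align}
Under a bursty schedule the rests add up to $t-\tau N(t)+o(t)$, so the strong law again gives \eqref{eq_ach}.

It remains to compare $C^-$ with $C$. Applying \eqref{eq_Jt}--\eqref{eq_ach} to a lone process that never sleeps gives $C^-\leq C$. A mode lies in the closure of every layer, so for that choice $|X-\hat X|$ is stochastically at most $\Delta_0$. Since $|1-e^y|\leq e^{|y|}-1$,
\[
\tau C^-\geq-\E\big[\log(e^{a\Delta_0}-1)\big]=I(0)-\log2-a\E[\Delta_0]\geq\tau C-\log2-2a\sigma.
\]
Now let $\xi$ be symmetric, and let $\sigma\to0$ with everything else fixed. By \eqref{eq_overlap},
\[
\Prob(\Delta_0>s\sigma)\to\int\min\{f_\xi(z),f_\xi(z-s)\}\,dz=\Prob(2|\xi|>s).
\]
Shrinking $\sigma$ is the same as shrinking $\kappa$, so the moment bound on \eqref{eq_norm} provides uniform integrability. Thus $\tau C=-\E[\log(a\sigma|\xi|)]+o(1)$. The choice $\hat X=X+\varepsilon$ yields $-\E[\log|1-e^{-a\sigma\xi}|]$, which has the same expansion.

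The next theorem collects what has been shown.

\begin{theorem}\label{thm_sgl}
In the model of Section II, each process satisfies, under every policy and a.s.,
\begin{align}\label{eq_conv}
\log|x(n)|\geq\Big(a-\frac\alpha2\Big)n-\sum_{i\leq N(n)}b(R_i)-o(n)\geq\Big(a-\frac\alpha2\Big)n-\Big(C-\frac\alpha2\Big)\tau N(n)-o(n).
\end{align}
Under any bursty schedule, \eqref{eq_ach} is achievable. Here $C^-=C$ for flat timing. In general $0\leq\tau(C-C^-)\leq\log2+2a\sigma$, and $C-C^-\to0$ as $\sigma\to0$ if $\xi$ is symmetric.
\end{theorem}

For $K=1$ and flat timing, it follows that $\Lambda^*=a-\max\{C,\alpha/2\}$. The optimum is attained either by never sleeping, or by sleeping for $j$ time units before the $j$th transmission.

\section{The Multi-Process Setting}

We first combine the bounds of Theorem~\ref{thm_sgl} across processes, and then examine round-robin. The last subsection determines $\Lambda^*$ when the timing is not flat.

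\subsection{Asymmetric Scheduling with Zero-Waiting}

Take any policy. By \eqref{eq_share}, the shares $\tau_kN_k(n)/n$ add up to at most $1+o(1)$. Taking the maximum of \eqref{eq_conv} over $k$ shows that $F(C)$ in \eqref{eq_F} is a strong lower bound.

Conversely, let $\phi$ attain $F(C^-)$. In round $j=1,2,\dots$, serve the processes in order, giving process $k$
\begin{align}\label{eq_AS}
m_{k,j}=1+\lfloor j\phi_k/\tau_k\rfloor
\end{align}
consecutive transmissions with no waiting. Then idle for $j(1-\sum_k\phi_k)$ time units. If $C_k^-\geq\alpha_k/2$ for some $k$, any unused share can be given to that process, and there is no idling.

By the strong law, round $j$ ends at time $(1+o(1))j^2/2$, and $\tau_kN_k(t)=\phi_kt+o(t)$. Every process is served in every round, with at most one positive rest. The schedule is therefore bursty for every process, and \eqref{eq_ach} gives the exponent $F(C^-)$.

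Finally, we determine when $F(C)<0$. A process with $a_k<\alpha_k/2$ needs no share. Any other process needs $C_k>\alpha_k/2$ and a share larger than $(a_k-\alpha_k/2)/(C_k-\alpha_k/2)$. We arrive at the main result.

\begin{theorem}\label{thm_mlti}
In the model of Section II, $F(C)$ is a strong lower bound, and the asymmetric schedule \eqref{eq_AS} achieves $F(C^-)$. In particular:
\begin{enumerate}
\item If all processes have flat timing, then $\Lambda^*=F(C)$, and asymmetric scheduling with the midpoint rule is optimal among all causal policies. The system is stabilizable if and only if $C_k>\alpha_k/2$ for each $k$ with $a_k\geq\alpha_k/2$, and
\begin{align}\label{eq_region}
\sum_{k:\ a_k\geq\alpha_k/2}\frac{a_k-\alpha_k/2}{C_k-\alpha_k/2}<1.
\end{align}
\item For any log-concave laws, the system is stabilizable if $a_k<\alpha_k/2$ for all $k$, however large $K$ and the delays are. If the processes are identical and $a>\alpha/2$, stabilizability requires $K<(C-\alpha/2)/(a-\alpha/2)$.
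\end{enumerate}
\end{theorem}

\subsection{Round-Robin Scheduling with Arbitrary Waiting}

Consider $K\geq2$ identical processes served in round-robin order, with any waiting and control rules. After the first round, each rest is at least the sum of the preceding $K-1$ durations. These sums form a stationary, finitely dependent sequence, and $b$ is bounded and nonincreasing. Averaging the first bound of \eqref{eq_conv} over the processes and using \eqref{eq_share}, we get a.s.
\begin{align}\label{eq_RR}
\liminf_{n\to\infty}\frac1n\log\max_k|x_k(n)|\geq a-\frac\alpha2-\frac{[\bar b_K]^+}{K\tau},\qquad\bar b_K\triangleq\E\big[b(L_1+\dots+L_{K-1})\big].
\end{align}
Suppose the timing is flat and $C>\alpha/2>0$. Then $\Lambda^*=a-\alpha/2-b(0)/(K\tau)$, and $[\bar b_K]^+<b(0)$. Hence {\it round-robin is strictly suboptimal under every waiting policy,} even though the processes are identical.

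\subsection{General Timing Laws}

When the timing is not flat, the bound $F(C)$ in effect lets the policy see each layer at once. We close the resulting gap by disclosing the layers only once per long frame.

Fix $T\geq2$. The {\it frame problem} is the system of Section II with two changes. Sensors may be woken only during $[0,T)$. Also, the first transmission of each process is {\it blank}: it reveals only its duration, and leaves $J_k=[0,1]$. The other transmissions are called {\it ordinary}. A frame policy does not see the layers.

Let $J_k$ be the genie's final interval, and let $M_k$ be the time from the first to the last delivery of process $k$ (zero if it is not served). The total surplus of its ordinary transmissions is $G_k=-\log|J_k|-\alpha_kM_k/2$. Define
\begin{align}\label{eq_LT}
\Lambda_T\triangleq\inf_{\text{frame policies}}\ \max_k\left\{a_k-\frac{\alpha_k}{2}-\frac{\E[G_k]}{T}\right\}.
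\end{align}

We need some moment bounds that hold for every frame policy. Each duration exceeds a fixed positive number with probability at least $1/2$, so the number $N$ of transmissions has $\E[N^2]\leq cT^2$. By the exponential tails and a union bound, the longest duration has second moment at most $c\log^2T$. By \eqref{eq_surplus}, $G_k$ is at most $cN$ plus a martingale term with second moment at most $c\E[N]$. Also $G_k\geq-\alpha_kM_k/2$. Hence
\begin{align}\label{eq_mom}
\E[M_k^2]+\E[G_k^2]\leq cT^2.
\end{align}

{\it Lower bound.} Since frame policies may randomize, the attainable vectors $(\E[G_k])_k$ form a bounded convex set. By the minimax theorem there is a probability vector $\omega$ such that every frame policy has
\begin{align}\label{eq_omega}
\sum_k\omega_k\left(a_k-\frac{\alpha_k}{2}-\frac{\E[G_k]}{T}\right)\geq\Lambda_T.
\end{align}
Take any policy of the original system. Assign each transmission to the frame $[jT,(j+1)T)$ in which it is woken, and condition on the genie's record of the earlier frames.

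What happens in the frame can then be reproduced by a frame policy. At the first transmission of process $k$, that policy observes the duration. It privately draws the stamp, the sample and the layer from their conditional law, and computes the interval \eqref{eq_J}. Given these data, the original state is uniform on this interval and independent of the other states. The frame policy identifies the interval affinely with $[0,1]$. It then follows the original policy, translating queries and samples by this map. The surpluses of the ordinary transmissions are unchanged.

Thus the ordinary surpluses of each frame satisfy \eqref{eq_mom} and \eqref{eq_omega} conditionally on the past. Each frame also has at most $K$ first transmissions, which obey \eqref{eq_surplus}. The strong law and the first inequality in \eqref{eq_Jt} give
\[
\sum_k\omega_k\big(a_kt+\log|J_k(t)|\big)\geq(\Lambda_T-c/T)\,t-o(t)\quad\text{a.s.}
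\]
This holds at multiples of $T$, and then at all $t$ because the intervals are nested. By \eqref{eq_BC}, $\Lambda_T-c/T$ is a strong lower bound.

{\it Upper bound: the policy.} Fix a frame policy $\pi$. We run it in consecutive rounds. Once $T$ time units of a round have passed and the channel is free, each process that $\pi$ did not serve gets one transmission, and the round ends. By the strong law, the end time $t_j$ of round $j$ satisfies
\begin{align}\label{eq_tj}
T\leq t_j/j\leq T+c\log T+o(1),\qquad t_j-t_{j-1}=o(j)\quad\text{a.s.}
\end{align}

We describe one round for one process, dropping $k$. Let $\rho=\theta-v$ be the error at the start. It is a.s.\ nonzero, since $\theta$ has a conditional density. Give the index $0$ to the first transmission of the round, and write $\kappa_i=\kappa(R_i)$. This transmission queries $v$, and $\pi$ is shown only its duration. From \eqref{eq_obs} the destination computes $\hat\rho=\rho e^{-a\varepsilon_0}$. It draws a fresh uniform variable $U$ on $[0,1]$ and sets
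\[
v'=v+\hat\rho,\qquad s=\kappa_0|\hat\rho|\,T^\beta,
\]
where $\beta$ is a constant chosen below. Define the virtual state $\tilde\theta=U+(\theta-v')/s$. By \eqref{eq_stamp},
\begin{align}\label{eq_dither}
|\tilde\theta-U|\leq T^{-\beta}\big(e^{a\sigma|\xi_0|}-1\big).
\end{align}

Choose $Q$ so that, in the frame problem, all queries of $\pi$ lie in $[-Q,Q]$ with probability at least $1-T^{-2}$. Each later query $\tilde q_i$ of $\pi$ is clipped to $[-Q,Q]$ and executed as $q_i=v'+s(\tilde q_i-U)$. Since $\theta-q_i=s(\tilde\theta-\tilde q_i)$, the pair $(Z_i/s,\Gamma_i)$ is an observation of $\tilde\theta$, and we pass it to $\pi$.

Each such transmission also yields $\hat\rho_i=(\tilde\theta-\tilde q_i)e^{-a\varepsilon_i}$. Call $\tilde q_i+\hat\rho_i$ a {\it candidate}, with scale $s_i=\kappa_i|\hat\rho_i|$. By \eqref{eq_stamp}, it lies within $s_ie^{a\sigma|\xi_i|}$ of $\tilde\theta$. Add the candidate $0$ with scale $1$. Let $s_{\min}$ be the least scale, and let $\hat\theta$ be the corresponding candidate, clipped to $[0,1]$. At the end of the round, set $v$ to $v'+s(\hat\theta-U)$. The new error is $\rho^+=s(\tilde\theta-\hat\theta)$.

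{\it Upper bound: analysis.} Condition on the initial states and on all earlier rounds. Because $U$ is fresh, $\tilde\theta\bmod1$ is uniform and independent of everything drawn before $U$. We can therefore couple the round with a true run of $\pi$ in the frame problem, whose initial states are the $\tilde\theta_k\bmod1$. The two agree until some $\tilde\theta_k$ falls outside $[0,1]$ or some query is clipped. After that, the true run continues with fresh randomness. Let $A$ be the event that they agree throughout, and that:
\begin{itemize}
\item every transmission has $|\xi_i|\leq c_0\log T$;
\item every ordinary $X_i$ is at least $\kappa_iT^{-3}$ from the ends of its layer;
\item every $\tilde\theta_k$ lies in $[T^{-2},1-T^{-2}]$.
\end{itemize}
Choose the constant $c_0$ so that $\Prob(|\xi|>c_0\log T)\leq cT^{-3}$, and take $\beta=2+c_0\max_ka_k\sigma_k$. The distance from $X_i$ to the ends of its layer has the law of $\Delta_{R_i}/2$. So \eqref{eq_tails}, \eqref{eq_dither} and $\E[N]\leq cT$ give $\Prob(A^c)\leq cT^{-2}$.

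On $A$, by \eqref{eq_J}, the final interval $J$ of the true run contains the open interval around $\tilde\theta$ of radius
\[
\min\Big\{T^{-2},\ \min_i|\tilde\theta-\tilde q_i|\big(1-e^{-a\kappa_iT^{-3}}\big)\Big\}\geq T^{-c}s_{\min}.
\]
Also on $A$ we have $|\tilde\theta-\hat\theta|\leq T^cs_{\min}$, and hence $|\tilde\theta-\hat\theta|\leq T^c|J|$. On every outcome, \eqref{eq_dither} gives $|\tilde\theta-\hat\theta|\leq e^{a\sigma|\xi_0|}$. Let $M$ be the time from the first to the last delivery of the process in the round, and let $G$ belong to the true run. Using $s\leq|\rho|\kappa_0T^\beta e^{a\sigma|\xi_0|}$, we obtain
\begin{align}\label{eq_round}
\log\Big|\frac{\rho^+}{\rho}\Big|+\frac\alpha2(R_0+L_0+M)\leq c\log T+2a\sigma|\xi_0|+\frac{\alpha L_0}{2}-G\,\mathbf 1_A+\frac{\alpha M}{2}\,\mathbf 1_{A^c}.
\end{align}
By \eqref{eq_mom} and the Cauchy--Schwarz inequality, the right side has conditional mean at most $-\E[G]+c\log T$. Its conditional second moment is at most $cT^2$.

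Over the first $j$ rounds, the terms $R_0+L_0+M$ add up to the last delivery time of the process, which is $t_j-o(j)$. Summing \eqref{eq_round} and applying the strong law,
\[
\log|x(t_j)|\leq\Big(a-\frac\alpha2\Big)t_j-j\big(\E[G]-c\log T\big)+o(j)\quad\text{a.s.}
\]
Within a round, $|\theta-v(t)|\leq|\rho|\,T^\beta(Q+1)e^{2a\sigma|\xi_0|}$, so intermediate times add only $o(j)$. By \eqref{eq_tj} and $|\E[G]|\leq cT$, the exponent of the process is at most $a-\alpha/2-\E[G]/T+c\log T/T$. The constant does not depend on $\pi$ or $T$. Taking the maximum over the processes and the infimum over $\pi$ gives $\Lambda^*\leq\Lambda_T+c\log T/T$.

Together with the lower bound, applied along integers $T\to\infty$, this proves the following.

\begin{theorem}\label{thm_gen}
In the model of Section II, with any log-concave laws, there is a constant $c$, depending only on the system parameters, such that for all $T\geq2$,
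\[
\Lambda_T-\frac cT\ \leq\ \Lambda^*\ \leq\ \Lambda_T+\frac{c\log T}{T}.
\]
Moreover, $\Lambda^*$ is a strong lower bound. Thus, if $\Lambda^*<0$, some policy drives all states to zero exponentially fast, a.s. If $\Lambda^*>0$, then $\max_k|x_k(n)|$ grows exponentially under every policy, a.s.
\end{theorem}

\section{Numerical Results}

We evaluate the formulas in an example that can be checked by hand. The processes are identical, with $a=1/2$, and $X$ and $Y$ are unit exponentials, so that $\tau=2$. The stamp error is uniform on an interval of length $w_r=100e^{-\alpha r/2}$. The timing is flat, and \eqref{eq_overlap} gives $\Prob(\Delta_r>\eta)=e^{-\eta}[1-\eta/w_r]^+$. Up to an error below $e^{-100}$,
\[
I(0)=\log2+\int_0^\infty\frac{a\,\Prob(\Delta_0\leq\eta)}{e^{a\eta}-1}\,d\eta=\log2+\frac32+\frac{1}{50}\Big(\frac{\pi^2}{6}-\frac54\Big),
\]
so $C\approx1.10052$. By \eqref{eq_region}, the largest number of stabilizable plants is $2$ for $\alpha=0$ and $61$ for $\alpha=0.98$. For $\alpha\geq1$ there is no limit.

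We next consider round-robin at $\alpha=0.98$. The variable $\Delta_r$ is distributed as the minimum of a unit exponential and an independent $w_rU$. Using $-\log(1-e^{-y})\leq y^{-1/2}$, we get $I(r)\leq\log2+3/2+2e^{0.245r}/\sqrt{50}$. Three durations add up to six unit exponentials, so for every $K\geq4$,
\[
\bar b_K\leq\bar b_4\leq\log2+\frac32+\frac{2}{\sqrt{50}}(0.755)^{-6}-0.49\cdot8<-0.19.
\]
By \eqref{eq_RR}, the exponent is at least $0.01$. Round-robin therefore cannot stabilize even $4$ of these plants, whatever the waiting and control rules, while asymmetric scheduling stabilizes $61$.

\section{Conclusion}

The trade-off between timeliness and credibility has been given an operational form. For disturbance-free scalar plants with held inputs and log-concave timing, a server with recovery rate $\alpha$ earns $\alpha/2$ nats per unit of sleep, and sleep does not occupy the channel. Under flat timing this yields the exact region \eqref{eq_region}, and the asymmetric schedule proposed in \cite{SA}, with growing bursts, is optimal among all causal policies. For other laws, the exact exponent has been characterized as a limit and bounded explicitly on both sides. It has not been shown that bursts are exactly optimal for those laws. Process disturbances, moment stability, inputs that vary during a transmission, and the weighted AoI objective of \cite{SA} are outside these results.

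\end{document}
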